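\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\bX}{\mathbf X}
\newcommand{\bC}{\mathbf C}
\newcommand{\bM}{\mathbf M}
\newcommand{\bI}{\mathbf I}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\rm mix}}

\title{On the finite-time product form and the mixing time\\ of a quasi birth-death process with catastrophes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
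We consider a finite quasi-birth-death process whose level is a birth-death process reset to zero at a constant rate, and whose phase makes one step of a stochastic matrix $\bC$ whenever the level leaves zero. For Ehrenfest rates with $\lambda=\mu$ and irreducible $\bC$, Di Nunno, Martinucci and Spina proved that level and phase are independent in the stationary regime. We prove a finite-time form of this theorem for arbitrary phase-independent rates and arbitrary $\bC$. If the process starts at level zero, its law at time $t$ is within $12\sqrt{\Theta/t}$ of a product law in total variation, where $\Theta$ is the mean of the length-biased cycle of the level. The exponent $1/2$ is optimal among bounds that are uniform in $\bC$.

When the birth rates are nonincreasing and the death rates nondecreasing, as in the Ehrenfest model for all its parameters, the phase factor is given by a power of an explicit matrix $\bM$, up to a universal multiple of the same error. For such rates, and irreducible $\bC$ with at least two phases, we determine the mixing time up to universal factors, in terms of $\Theta$, a mean hitting time and the mixing time of $\bM$.
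\end{abstract}

\section{Introduction}

A quasi-birth-death (QBD) process describes a system by two coordinates: a level, such as the size of a population or of a queue, and a phase, such as the type of its members. The joint law is usually much harder to obtain than the law of either coordinate. It is therefore useful to know when the two are independent, and how long one has to wait before they can be treated as such.

The first question has been studied in the stationary regime. In \cite{LT} it is shown that, for chains of $GI/M/1$ type with given interior transitions, the boundary transitions can always be chosen so that level and phase are independent at equilibrium. The case of infinitely many phases is treated in \cite{LMT}.

A multi-type Ehrenfest model is introduced in \cite{DMS22}. At level $k$ its birth and death rates are $\lambda(N-k)$ and $\mu(N+k)$, and its phase is updated by a stochastic matrix $\bC$ each time the level leaves zero. In that paper the stationary law of the approximating diffusion is found to be a product.

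The closest work to ours is \cite{DMS25}, where Di Nunno, Martinucci and Spina add catastrophes at rate $\xi$ to this model. Their Theorem 4.8 states that, if $\lambda=\mu$ and $\bC$ is irreducible, then
\begin{equation}\label{eq:old}
\rho(k,j)=\rho(k)\,\pi_j .
\end{equation}
Here $\rho(k,j)$ is the stationary law of the process, $\rho(k)$ that of the level, and $\pi$ the invariant law of $\bC$. The explicit transient probabilities in \cite{DMS22,DMS25} concern the level alone.

The second question leads to the number of departures from level zero, which is a renewal count. Barbour and Lindvall \cite{BL} approximate integer-valued sums driven by a finite Markov chain by translated Poisson laws. Their total variation error is of order $n^{-1/2}$, with a constant that depends on the chain. Compound Poisson bounds for stationary renewal counts are given in \cite{Er}. For one fixed level process, the order $t^{-1/2}$ is thus the expected one. To determine mixing times, however, we need the correct time scale and constants that remain bounded as the rates and $N$ vary.

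In this paper we prove a finite-time version of \eqref{eq:old} with such constants. Let $\tau$ be the time between two consecutive departures from level zero, and set
\begin{equation}\label{eq:par}
m:=\EE\tau,\qquad \Theta:=\frac{\EE\tau^2}{m},\qquad p:=\frac m\Theta,\qquad
\bM:=p\,\bC\,[\bI-(1-p)\bC]^{-1}.
\end{equation}
The birth and death rates are always assumed not to depend on the phase. We obtain three results.
\begin{itemize}
\item For all rates and all $\bC$, the law at time $t$ of the process started at level zero is within $12\sqrt{\Theta/t}$ of the product of $\rho$ with the law of the phase (Theorem \ref{th:main}). The phase may still be far from equilibrium at that time. For no choice of rates can the order $t^{-1/2}$ be improved uniformly in $\bC$ (Proposition \ref{pr:opt}).
\item Suppose that the birth rates are nonincreasing and the death rates nondecreasing, which covers the Ehrenfest model for all $\lambda,\mu,\xi,N$. Then the law of the phase in this product can be replaced by a row of $\bM^{\lfloor t/\Theta\rfloor}$, and $12$ by another universal constant (Theorem \ref{th:main} and Proposition \ref{pr:B}).
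\item For the same monotone rates and irreducible $\bC$ with at least two phases, the mixing time is within universal factors of $h+\Theta n_{\bM}$. Here $h$ is the mean time to reach level zero from the top level, and $n_{\bM}$ is the mixing time of $\bM$ (Theorem \ref{th:mix}). The matrix $\bC$ need not be reversible or aperiodic.
\end{itemize}
Letting $t\to\infty$ gives \eqref{eq:old} for irreducible $\bC$ without the hypothesis $\lambda=\mu$. This consequence alone is elementary, and our contribution lies in the uniform finite-time estimates.

The proofs use three classical ideas: the coupling of renewal processes (see \cite{Th,BL}), the representation of birth-death passage times as mixtures of exponentials (see \cite{Ke}), and the use of one half of a sum to smooth the other half (see \cite{Zo}). The uniformity in the rates comes from an exchangeability identity in Lemma \ref{le:shift} and from the moment bound of Proposition \ref{pr:B}.

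\section{The model}

Fix integers $N,d\ge1$, positive rates $\lambda_0,\dots,\lambda_{N-1}$ and $\mu_1,\dots,\mu_N$, a catastrophe rate $\xi\ge0$, and a stochastic matrix $\bC=(c_{l,j})$ on $D=\{1,\dots,d\}$. Let $\bX_t=(\cN(t),J(t))$ be the Markov chain on $\{0,\dots,N\}\times D$ with the following transitions:
\begin{description}
\item{\em (i)} from $(0,l)$ to $(1,j)$ at rate $\lambda_0c_{l,j}$;
\item{\em (ii)} from $(k,j)$ to $(k+1,j)$ at rate $\lambda_k$ if $1\le k<N$, and to $(k-1,j)$ at rate $\mu_k$ if $k\ge1$;
\item{\em (iii)} from $(k,j)$ to $(0,j)$ at the additional rate $\xi$ if $k\ge1$.
\end{description}
We call the rates \emph{monotone} if $\lambda_0\ge\dots\ge\lambda_{N-1}$ and $\mu_1\le\dots\le\mu_N$. The model of \cite{DMS25} has the monotone rates
\begin{equation}\label{eq:ehr}
\lambda_k=\lambda(N-k),\qquad \mu_k=\mu(N+k).
\end{equation}

We write $\cL(\cdot)$ for the law of a random variable and $\|P-Q\|=\sup_F|P(F)-Q(F)|$ for the total variation distance. Except in Section \ref{se:large}, $a\lesssim b$ means that $a/b$ is bounded by a universal constant, and $a\asymp b$ means $a\lesssim b\lesssim a$.

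The level is an irreducible Markov chain in its own right. We denote its stationary law by $\rho$, and write $\PP_k$ or $\PP_\rho$ when it starts from $k$ or from $\rho$. Let $T_0$ be its hitting time of $0$, and put
\[
h_k:=\EE_kT_0,\qquad h:=h_N=\max_kh_k,\qquad y_0:=1/\lambda_0 .
\]
A jump of the level from $0$ to $1$ is called a \emph{departure}, and $K(t)$ is the number of departures in $(0,t]$. The phase makes one step of $\bC$ at each departure, so
\begin{equation}\label{eq:sub}
\PP_{(k,l)}\{\bX_t=(r,j)\}=\sum_{n\ge0}\PP_k\{\cN(t)=r,\ K(t)=n\}\,(\bC^n)_{l,j}.
\end{equation}

The departures cut the path of the level into i.i.d.\ cycles. The length $\tau$ of a cycle is the sum of the passage time $T$ from $1$ to $0$ and of an independent exponential time with mean $y_0$. Hence
\begin{equation}\label{eq:m}
m=y_0+h_1,\qquad \rho(0)=y_0/m .
\end{equation}
In addition to the quantities in \eqref{eq:par}, we set
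\[
B:=\frac{\EE\tau^3}{m\Theta^2},\qquad \eps(t):=\sqrt{\Theta/t}.
\]
The Cauchy--Schwarz inequality gives $B\ge1$.

We shall use the standard description of a two-sided stationary regenerative process \cite[Chapters 8 and 10]{Th}. Fix $t$, and let $R^-$ be the time since the last departure and $R^+$ the time to the next one. In the stationary regime,
\begin{equation}\label{eq:R}
(R^-,R^+)\overset{d}{=}(U\hat\tau,(1-U)\hat\tau),
\end{equation}
where $\hat\tau$ has the length-biased law of $\tau$ and $U$ is an independent uniform variable on $(0,1)$. The cycles that do not contain $t$ are i.i.d.\ ordinary cycles, independent of $(R^-,R^+,\cN(t))$.

In particular, $R^-$ and $R^+$ are both distributed as a variable $R$ with density $\PP(\tau>x)/m$. By the Markov property, $R$ is also the sum of $T_0$ under $\PP_\rho$ and of an independent exponential time with mean $y_0$. Therefore
\begin{equation}\label{eq:Theta}
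\frac\Theta2=\EE R=y_0+\sum_{k=0}^N\rho(k)h_k .
\end{equation}
If $\xi>0$, then $h\le1/\xi$ and so $\Theta\le2/\lambda_0+2/\xi$.

\begin{lemma}\label{le:mixt}
We can write $\tau=Y\cE+y_0\cE'$, where $Y>0$ takes finitely many values, $\cE$ and $\cE'$ are standard exponential variables, and the three are independent. With $Z:=(Y^2+y_0^2)^{1/2}$,
\begin{equation}\label{eq:cond}
\EE[\tau\mid Y]\le\sqrt2\,Z,\qquad \EE[\tau^2\mid Y]\le3Z^2,
\end{equation}
\begin{equation}\label{eq:mom}
\frac{m\Theta}3\le\EE Z^2\le\frac{m\Theta}2,\qquad
\EE Z^3\le\frac{Bm\Theta^2}6,\qquad p\le\frac23,\qquad
\frac{m\Theta}3\le{\rm Var}\,\tau\le m\Theta .
\end{equation}
\end{lemma}

\begin{proof}
Let $\widetilde T$ be the passage time from $1$ to $0$ without catastrophes, and let $\widetilde Q$ be the corresponding generator restricted to $\{1,\dots,N\}$. The density of $\widetilde T$ is $\mu_1e^{x\widetilde Q}(1,1)$. A diagonal similarity turns $\widetilde Q$ into a symmetric negative definite matrix. By the spectral theorem, this density is a finite combination of decaying exponentials with nonnegative coefficients. Since $\PP(T>x)=e^{-\xi x}\PP(\widetilde T>x)$, the law of $T$ is also a finite mixture of exponential laws. This gives the representation.

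Direct computation yields
\[
\EE[\tau\mid Y]=Y+y_0,\qquad \EE[\tau^2\mid Y]=Z^2+(Y+y_0)^2,\qquad \EE[\tau^3\mid Y]=6Z^2(Y+y_0).
\]
As $Z\le Y+y_0\le\sqrt2Z$, we obtain \eqref{eq:cond} and the bounds on $\EE Z^2$ and $\EE Z^3$. We also get $\EE\tau^2\ge\frac32\EE(Y+y_0)^2\ge\frac32m^2$, that is, $p\le2/3$. Finally, ${\rm Var}\,\tau=m\Theta(1-p)$.
\end{proof}

\section{Transient regime}

In this section we approximate the joint law of $\cN(t)$ and $K(t)$, and then transfer the result to $\bX_t$ by means of Eq.~\eqref{eq:sub}.

Let $(\tau_i,Y_i,Z_i)$, $i\ge1$, be independent copies of $(\tau,Y,Z)$, and set
\[
S_n:=\tau_1+\dots+\tau_n,\qquad V_n:=Z_1^2+\dots+Z_n^2,\qquad S_0:=0.
\]
Let $\cN^\circ$ be the level process with departures at the times $S_0,S_1,\dots$. For $t\ge0$ define
\[
K^\circ(t):=\#\{n\ge0:S_n\le t\},\qquad W(t):=(\cN^\circ(t),K^\circ(t)),\qquad \eta_t:=\cL(K^\circ(t)).
\]
For $t<0$, both coordinates of $W(t)$ are set to zero. The following lemma controls shifts in time and shifts in the count.

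\begin{lemma}\label{le:shift}
Let $t\ge9\Theta$ and $n=\lfloor t/(2m)\rfloor$, and set
\[
\omega_t(x):=\EE\min\{1,x/\sqrt{V_n}\}+2\eps(t)^2,\qquad x\ge0 .
\]
Then, for $x\ge0$ and $j\in\mathbb Z$,
\begin{align}
\|\cL(W(t-x))-\cL(W(t))\|&\le\omega_t(x),\label{eq:sha}\\
\|\cL(K^\circ(t)+j)-\eta_t\|&\le\omega_t(|j|m),\label{eq:shb}\\
\EE\,\omega_t(R)&\le3\eps(t).\label{eq:shc}
\end{align}
\end{lemma}

\begin{proof}
Given $Y_1,\dots,Y_n$, the variable $S_n$ is a sum of independent exponential variables. Its conditional density $f$ is therefore log-concave, with variance $V_n$. A log-concave density on $\mathbb R$ with variance $V$ is bounded by $V^{-1/2}$ \cite[Lemma 5.5]{LV}. Since $f$ is unimodal, a shift by $x$ moves it by at most $x\sup f$ in total variation. Hence
\begin{equation}\label{eq:Sn}
\|\cL(S_n+x)-\cL(S_n)\|\le\EE\min\{1,x/\sqrt{V_n}\}.
\end{equation}
Moreover $nm\le t/2$, so Chebyshev's inequality gives $\PP(S_n>t)\le4nm\Theta/t^2\le2\eps(t)^2$.

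Let $s\le t$. The law of $W(t)$ given $S_n=s$, and the law of $W(t-x)$ given $S_n+x=s$, both equal the law of $(0,n)+W(t-s)$. A maximal coupling of $S_n$ and $S_n+x$ then proves \eqref{eq:sha}.

For \eqref{eq:shb} we may assume $j\ge0$. The law of $K^\circ(t)+j$ given $S_n=s$ equals the law of $K^\circ(t)$ given $S_{n+j}=s$. Thus the left-hand side of \eqref{eq:shb} is at most $\|\cL(S_{n+j})-\cL(S_n)\|+2\eps(t)^2$. We apply \eqref{eq:Sn} conditionally on $S_{n+j}-S_n$, which has mean $jm$, and conclude by concavity in $x$.

To prove \eqref{eq:shc}, fix $s>0$. By \eqref{eq:cond},
\begin{align*}
m\,\EE\min\{1,R/s\}&=\EE\int_0^\tau\min\{1,x/s\}\,dx\le\EE\min\Big\{\tau,\frac{\tau^2}{2s}\Big\}\\
&\le\frac32\,\EE\frac{Z^2}{\max\{Z,s\}}\le\frac3{\sqrt2}\,\EE\frac{Z^2}{\sqrt{Z^2+s^2}} .
\end{align*}
Now take $s=\sqrt{V_n}$ and $Z=Z_{n+1}$. Since $Z_1,\dots,Z_{n+1}$ are exchangeable,
\[
\EE\frac{Z_{n+1}^2}{\sqrt{V_{n+1}}}=\frac{\EE\sqrt{V_{n+1}}}{n+1}\le\Big(\frac{\EE Z^2}{n+1}\Big)^{1/2}\le m\,\eps(t).
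\]
The last step uses \eqref{eq:mom} and $n+1\ge t/(2m)$. As $\eps(t)\le1/3$, we obtain $\EE\,\omega_t(R)\le(3/\sqrt2+2/3)\eps(t)\le3\eps(t)$.
\end{proof}

\begin{proposition}\label{pr:dec}
For all rates and all $t>0$,
\begin{align}
\|\PP_0\{(\cN(t),K(t))\in\cdot\,\}-\cL(W(t))\|&\le3\eps(t),\label{eq:d1}\\
\|\cL(W(t))-\rho\otimes\eta_t\|&\le6\eps(t),\label{eq:d2}\\
\|\eta_{2t}-\eta_t*\eta_t\|&\le9\eps(t).\label{eq:d3}
\end{align}
\end{proposition}

\begin{proof}
The bounds are trivial if $t<9\Theta$, so let $t\ge9\Theta$. Let $\sigma$ be the first departure time. Given $\sigma=x\le t$, the pair $(\cN(t),K(t))$ is distributed as $W(t-x)$. If $x>t$, the left-hand side of \eqref{eq:sha} equals $1$, so that $\omega_t(x)\ge1$. For every initial law we therefore have
\begin{equation}\label{eq:delay}
\|\cL(\cN(t),K(t))-\cL(W(t))\|\le\EE\,\omega_t(\sigma).
\end{equation}
Under $\PP_\rho$ the time $\sigma$ is distributed as $R$. Under $\PP_0$ it is exponential with mean $y_0$, hence stochastically smaller than $R$. Since $\omega_t$ is nondecreasing, the right-hand side of \eqref{eq:delay} is at most $3\eps(t)$ in both cases. This proves \eqref{eq:d1}.

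Now work under $\PP_\rho$, and count the departures backwards and forwards from time $t$. By the description following \eqref{eq:R}, almost surely
\[
K(t)=K_1^\circ(t-R^-),\qquad K(2t)-K(t)=K_2^\circ(t-R^+),
\]
where $K_1^\circ$ and $K_2^\circ$ are independent copies of $K^\circ$, independent of $(R^-,R^+,\cN(t))$. Conditioning on this triple and using \eqref{eq:sha} and \eqref{eq:shc}, we get
\[
\|\cL(\cN(t),K(t))-\rho\otimes\eta_t\|\le3\eps(t),\qquad
\|\cL(K(2t))-\eta_t*\eta_t\|\le6\eps(t).
\]
Combining these bounds with \eqref{eq:delay} at the times $t$ and $2t$ gives \eqref{eq:d2} and \eqref{eq:d3}.
\end{proof}

Let $G_q$ be the number of Bernoulli$(p)$ trials needed to obtain $q$ successes, and let $\gamma_q$ be its negative binomial law. Since $\bM=\sum_{n\ge1}p(1-p)^{n-1}\bC^n$, we have
\begin{equation}\label{eq:Mq}
\bM^q=\EE\,\bC^{G_q},\qquad q\ge0.
\end{equation}

\begin{proposition}\label{pr:NB}
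For all rates and all $t>0$, we have $\|\eta_t-\gamma_{\lfloor t/\Theta\rfloor}\|\lesssim B\,\eps(t)$.
\end{proposition}

The proof is given in Appendix \ref{ap:NB}. We can now state the finite-time product form.

\begin{theorem}\label{th:main}
For all $N,d\ge1$, all positive birth and death rates, all $\xi\ge0$, every stochastic matrix $\bC$, every $l\in D$ and every $t>0$,
\begin{equation}\label{eq:main1}
\big\|\PP_{(0,l)}\{\bX_t\in\cdot\,\}-\rho\otimes\PP_{(0,l)}\{J(t)\in\cdot\,\}\big\|\le12\sqrt{\Theta/t}.
\end{equation}
Moreover, there is a universal constant $A_0$ such that
\begin{equation}\label{eq:main2}
\big\|\PP_{(0,l)}\{\bX_t\in\cdot\,\}-\rho\otimes\bM^{\lfloor t/\Theta\rfloor}(l,\cdot)\big\|\le A_0B\sqrt{\Theta/t}.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:d1} and \eqref{eq:d2}, the law of $(\cN(t),K(t))$ under $\PP_0$ is within $9\eps(t)$ of $\rho\otimes\eta_t$. By \eqref{eq:d1}, replacing $\eta_t$ with the law of $K(t)$ costs at most $3\eps(t)$. By Proposition \ref{pr:NB}, replacing it with $\gamma_{\lfloor t/\Theta\rfloor}$ costs at most a universal multiple of $B\eps(t)$.

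Apply to these laws the Markov kernel that sends $(r,n)$ to $(r,j)$ with probability $(\bC^n)_{l,j}$. A kernel does not increase total variation distances, so both claims follow from \eqref{eq:sub} and \eqref{eq:Mq}.
\end{proof}

\begin{remark}
If the initial state is $(k,l)$, then $\bX_{T_0}=(0,l)$. Applying the strong Markov property on $\{T_0\le t/2\}$, we obtain \eqref{eq:main1} under $\PP_{(k,l)}$, with right-hand side $17\sqrt{\Theta/t}+\PP_k(T_0>t/2)$. The last term is at most $e^{-\xi t/2}$.
\end{remark}

For a fixed irreducible $\bC$, the left-hand side of \eqref{eq:main1} eventually decays exponentially. The next result shows that, uniformly in $\bC$, the order $t^{-1/2}$ is exact. We call $\bC$ \emph{cyclic} if $c_{l,j}=1$ for $j\equiv l+1\pmod d$.

\begin{proposition}\label{pr:opt}
Fix $N$, the birth and death rates, and $\xi$. There is $\kappa>0$, depending on them, such that the following holds for all large $t$. If $\bC$ is cyclic with $d=\lceil\sqrt t\,\rceil$, then
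\[
\|\PP_{(0,l)}\{\bX_t\in\cdot\,\}-\rho\otimes\nu\|\ge\kappa/\sqrt t
\]
for every probability law $\nu$ on $D$.
\end{proposition}

\begin{proof}
Let $Q(u)$ be the generator of the level with its $(0,1)$ entry replaced by $\lambda_0e^{iu}$. The matrix $Q(0)$ has the simple eigenvalue $0$, and its other eigenvalues have negative real parts. By analytic perturbation there is $\theta>0$ such that, uniformly in small real $u$,
\begin{equation}\label{eq:pert}
\EE_0[e^{iuK(t)};\cN(t)=r]=e^{tQ(u)}(0,r)=e^{t\Lambda(u)}a(u)\rho_u(r)+O(e^{-\theta t}).
\end{equation}
Here $\Lambda$, $a$ and $\rho_u$ are analytic in $u$, with $\rho_uQ(u)=\Lambda(u)\rho_u$ and $\sum_r\rho_u(r)=1$. At $u=0$ they equal $0$, $1$ and $\rho$, respectively.

Summing the coordinates of the eigenvector equation gives $\Lambda(u)=\lambda_0(e^{iu}-1)\rho_u(0)$. Thus $\Lambda'(0)=i\lambda_0\rho(0)\ne0$ and ${\rm Re}\,\Lambda(u)=O(u^2)$. The last coordinate of the same equation reads
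\[
\lambda_{N-1}\rho_u(N-1)=(\Lambda(u)+\mu_N+\xi)\rho_u(N),
\]
with an extra factor $e^{iu}$ on the left if $N=1$. Suppose that $\rho_u$ had zero derivative at $u=0$. Differentiation would give $\Lambda'(0)=0$ if $N\ge2$, and $\rho(1)=1$ if $N=1$. Both are false, so some coordinate $\rho_u(r)$ has nonzero derivative at $0$.

For this $r$, take $u=2\pi/d$ and $f(k,j)=e^{iu(j-l)}(\mathbf 1_{\{k=r\}}-\rho(r))$. Then $|f|\le1$, and $f$ has mean zero under every $\rho\otimes\nu$. Since $J(t)-l\equiv K(t)\pmod d$, Eq.~\eqref{eq:pert} gives
\[
\EE_{(0,l)}f(\bX_t)=e^{t\Lambda(u)}a(u)\,(\rho_u(r)-\rho(r))+O(e^{-\theta t}).
\]
As $tu^2\le4\pi^2$, for large $t$ the modulus of this expression is at least a positive constant times $t^{-1/2}$. The total variation distance is at least half of this modulus.
\end{proof}

\subsection{The special case of monotone rates}

The factor $B$ in \eqref{eq:main2} depends on the rates. The following proposition, proved in Appendix \ref{ap:B}, removes this dependence for a class that contains the Ehrenfest model.

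\begin{proposition}\label{pr:B}
If the rates are monotone, then $B\le350$ for all $N\ge1$ and $\xi\ge0$.
\end{proposition}

For monotone rates, the error in \eqref{eq:main2} is therefore at most $A_1\sqrt{\Theta/t}$, where $A_1:=350A_0$. For the rates \eqref{eq:ehr} with $\xi>0$, it is at most
\[
A_1\sqrt{\frac2t\Big(\frac1{\lambda N}+\frac1\xi\Big)},
\]
whatever $\mu$, $d$ and $\bC$ may be.

\section{Asymptotic regime}

From now on $\bC$ is irreducible, with invariant law $\pi$. We first recover \cite[Theorem 4.8]{DMS25} without its restriction on the rates, and then study the time needed to reach the stationary regime.

\begin{proposition}
For all positive birth and death rates and all $\xi\ge0$, the stationary law of $\bX_t$ is $\rho(k,j)=\rho(k)\pi_j$.
\end{proposition}

\begin{proof}
The chain $\bX_t$ is irreducible. The matrix $\bM$ has positive entries and $\pi\bM=\pi$, so the rows of $\bM^q$ converge to $\pi$. Let $t\to\infty$ in \eqref{eq:main2}. (The formula can also be checked directly in the balance equations.)
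\end{proof}

Define the distances to equilibrium
\[
\Delta(t):=\max_{k,l}\|\PP_{(k,l)}\{\bX_t\in\cdot\,\}-\rho\otimes\pi\|,\qquad
\Delta_{\bM}(q):=\max_l\|\bM^q(l,\cdot)-\pi\|,
\]
and the mixing times
\[
\tmix:=\min\{t\ge0:\Delta(t)\le1/4\},\qquad n_{\bM}:=\min\{q\ge0:\Delta_{\bM}(q)\le1/4\}.
\]
Both distances are nonincreasing. By submultiplicativity \cite[Chapter 4]{LP}, for every integer $j\ge1$,
\begin{equation}\label{eq:subm}
\Delta(j\tmix)\le2^{-j},\qquad \Delta_{\bM}(jn_{\bM})\le2^{-j}.
\end{equation}

\begin{theorem}\label{th:mix}
There is a universal constant $A_2$ such that, for all $N\ge1$, all monotone rates, all $\xi\ge0$, all $d\ge2$ and every irreducible $\bC$,
\[
A_2^{-1}(h+\Theta n_{\bM})\le\tmix\le A_2\,(h+\Theta n_{\bM}).
\]
\end{theorem}

\begin{proof}
For all $s,t>0$ we have
\begin{align}
\Delta(t)&\ge\Delta_{\bM}(\lfloor t/\Theta\rfloor)-A_1\eps(t),\label{eq:low}\\
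\Delta(t+s)&\le\Delta_{\bM}(\lfloor t/\Theta\rfloor)+A_1\eps(t)+h/s.\label{eq:up}
\end{align}
The first bound follows from \eqref{eq:main2} and Proposition \ref{pr:B}. For the second we also use $\PP_k(T_0>s)\le h/s$, the strong Markov property at $T_0$, and the fact that the distance to equilibrium from $(0,l)$ is nonincreasing in time.

Since $d\ge2$, some $l$ has $\pi_l\le1/2$, and hence $n_{\bM}\ge1$. Fix a universal integer $j\ge4$ with $A_1\sqrt{8/j}\le1/12$. For $t=j\Theta n_{\bM}$ and $s=12h$, the right-hand side of \eqref{eq:up} is at most $1/16+1/12+1/12<1/4$. Thus $\tmix\le12h+j\Theta n_{\bM}$.

For the lower bound, let $\sigma$ be the first departure time and take $l$ as above. The phase does not change before $\sigma$, so for every $k$
\[
\PP_k(\sigma>\tmix)\le\PP_{(k,l)}\{J(\tmix)=l\}\le\pi_l+\tfrac14\le\tfrac34 .
\]
The Markov property gives $\PP_k(\sigma>i\,\tmix)\le(3/4)^i$ for all integers $i\ge0$. Hence $h_k+y_0=\EE_k\sigma\le4\tmix$. It follows that $h\le4\tmix$ and, by \eqref{eq:Theta}, that $\Theta\le8\tmix$.

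Finally, take $t=j\tmix$ in \eqref{eq:low}. By \eqref{eq:subm},
\[
\Delta_{\bM}(\lfloor t/\Theta\rfloor)\le2^{-j}+A_1\sqrt{8/j}<\tfrac14,
\]
so that $\Theta n_{\bM}\le j\tmix$.
\end{proof}

The same inequalities describe cutoff when the phase is the slow coordinate. A sequence of processes has \emph{cutoff} if $\Delta(s\,\tmix)$ tends to $1$ for $0<s<1$ and to $0$ for $s>1$. Cutoff for the matrices $\bM$ is defined in the same way through $\Delta_{\bM}(\lfloor s\,n_{\bM}\rfloor)$.

\begin{proposition}\label{pr:cut}
Consider a sequence of models satisfying the assumptions of Theorem \ref{th:mix}, along which $h+\Theta=o(\tmix)$. The processes $\bX_t$ have cutoff if and only if the matrices $\bM$ do. In that case $\tmix/(\Theta n_{\bM})\to1$.
\end{proposition}

\begin{proof}
By Theorem \ref{th:mix}, eventually $\tmix\asymp\Theta n_{\bM}$, and $n_{\bM}\to\infty$. Let $t_*$ be either $\tmix$ or $\Theta n_{\bM}$. For fixed $0<s'<s$, Eqs.~\eqref{eq:low} and \eqref{eq:up} give
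\[
\Delta_{\bM}(\lfloor st_*/\Theta\rfloor)-o(1)\le\Delta(st_*)\le\Delta_{\bM}(\lfloor s't_*/\Theta\rfloor)+o(1).
\]
Thus $\Delta(st_*)$ tends to $1$ for all $s<1$ and to $0$ for all $s>1$ if and only if $\Delta_{\bM}(\lfloor st_*/\Theta\rfloor)$ does. When this happens, both $\tmix$ and $\Theta n_{\bM}$ are asymptotic to $t_*$. The two choices of $t_*$ give the two implications.
\end{proof}

\begin{example}\label{ex:two}
Let the rates be monotone and $d\ge2$. We evaluate $n_{\bM}$ for two switching mechanisms.
\begin{enumerate}
\item Let $\bC$ be cyclic. Then $\bM^q(l,\cdot)$ is the law of $l+G_q$ modulo $d$, and $\pi$ is the average of its $d$ translates. By Eq.~\eqref{eq:gsm} below, $\Delta_{\bM}(q)\le2pd/\sqrt q$ for $q\ge2$. Testing against $j\mapsto e^{2\pi ij/d}$ and using Eq.~\eqref{eq:char} gives
\[
\Delta_{\bM}(q)\ge\tfrac12\exp\{-2\pi^2q/(pd)^2\}.
\]
Hence $n_{\bM}\asymp1+p^2d^2$, and
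\[
\tmix\asymp h+\Theta+\frac{m^2}{\Theta}\,d^2 .
\]
\item Let $\bC=(\bI+\mathbf P)/2$, with $\mathbf P$ stochastic, irreducible and reversible, and let $n_{\bC}$ be the mixing time of $\bC$. By \eqref{eq:Mq}, and by Markov's inequality for the number of successes in $3n_{\bC}$ trials,
\[
\Delta_{\bM}(q)\le\tfrac18+\PP(G_q<3n_{\bC})\le\tfrac18+3pn_{\bC}/q .
\]
So $n_{\bM}\le1+24pn_{\bC}$.

Conversely, let $\pi(F)\ge1/4$. From any initial phase, the $\bC$-chain is in $F$ at an independent time $G_{3n_{\bM}}$ with probability at least $1/8$. Repeating the attempt and using Wald's identity, its mean hitting time of $F$ is at most $24n_{\bM}/p$. The same bound holds for the $\mathbf P$-chain. By \cite[Theorem 1.1]{PS}, for reversible $\mathbf P$ the mixing time $n_{\bC}$ is within universal factors of the largest mean hitting time of such a set by the $\mathbf P$-chain. Hence $n_{\bM}\asymp1+pn_{\bC}$, and
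\[
\tmix\asymp h+\Theta+m\,n_{\bC}.
\]
\end{enumerate}
\end{example}

\section{The Ehrenfest model for large $N$}\label{se:large}

We now evaluate $m$, $\Theta$ and $h$ for the rates \eqref{eq:ehr}. In this section $\lambda,\mu,\xi>0$ are fixed. The constants in $\asymp$ may depend on them, but not on $N$, $d$ or $\bC$.

\begin{proposition}\label{pr:large}
We have $h\asymp1$. Let $b=\xi/(4\lambda)$, and let $\psi$ be the digamma function. As $N\to\infty$,
\begin{align*}
Nm&\to\frac\mu{\lambda(\mu-\lambda)}, & N\Theta&\to\frac2\lambda+\frac{2\lambda}{(\mu-\lambda)^2}, &&\text{if }\lambda<\mu,\\
\sqrt N\,m&\to\frac{\Gamma(b+\frac12)}{2\lambda\,\Gamma(b+1)}, & \Theta&\to\frac{\psi(b+1)-\psi(b+\frac12)}{2\lambda}, &&\text{if }\lambda=\mu,\\
m&\to\frac{\lambda-\mu}{\lambda\xi}, & \Theta&\to\frac2\xi, &&\text{if }\lambda>\mu.
\end{align*}
\end{proposition}

\begin{proof}
We know that $h\le1/\xi$. Without catastrophes, the descent from $N$ needs at least $N$ deaths, which occur at rate at most $2\mu N$. Its duration therefore dominates a variable that converges in probability to $1/(2\mu)$. This gives $\liminf h>0$.

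From $\EE\tau^2=2y_0m+\EE T^2$ and $m=y_0+\int_0^\infty e^{-\xi x}\PP(\widetilde T>x)\,dx$, we see that $m$ is convex in $\xi$ and that
\begin{equation}\label{eq:der}
\Theta=2y_0+\frac{\EE T^2}{m}=2y_0-2\,\frac{\partial}{\partial\xi}\log m .
\end{equation}

Let $\lambda<\mu$. Comparison of the rates shows that $NT$ is stochastically dominated by the busy period of an $M/M/1$ queue with rates $\lambda$ and $\mu$, and converges to it in law. The first two moments of $NT$ thus converge to $1/(\mu-\lambda)$ and $2\mu/(\mu-\lambda)^3$. Eqs.~\eqref{eq:m} and \eqref{eq:der} give the first line.

Let $\lambda\ge\mu$, and put $a=\xi/(\lambda+\mu)$ and $r=\lambda/\mu$. The Laplace transform of $\PP_0\{\cN(t)=0\}$ obtained in \cite[Appendix A]{DMS25} yields
\[
\rho(0)=\frac{{}_2F_1(a,-N;a+N+1;-r)}{{}_2F_1(a+1,-N;a+N+1;-r)}.
\]
By Euler's integral representation and \eqref{eq:m},
\[
m=\frac1{\lambda a}\,\frac{\int_0^1y^{a}(1-y)^{N-1}(1+ry)^N\,dy}{\int_0^1y^{a-1}(1-y)^N(1+ry)^N\,dy}.
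\]
If $r>1$, the function $(1-y)(1+ry)$ has its unique maximum at $y_*=(r-1)/(2r)$. The ratio of the integrals then tends to $y_*/(1-y_*)=(\lambda-\mu)/(\lambda+\mu)$. If $r=1$, then $a=2b$. The substitution $y=z/\sqrt N$ and dominated convergence show that $\sqrt N$ times the ratio tends to $\Gamma(b+\frac12)/\Gamma(b)$. This proves the limits for $m$.

These limits hold for every $\xi>0$, and they are differentiable limits of convex functions of $\xi$. The derivatives therefore converge as well, and \eqref{eq:der} gives the limits for $\Theta$.
\end{proof}

Since $h$ and $\Theta$ are bounded, Proposition \ref{pr:cut} applies to this model whenever $\tmix\to\infty$. Example \ref{ex:two} and Proposition \ref{pr:large} give the following orders of $\tmix$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l||c|c|c}
 & $\lambda<\mu$ & $\lambda=\mu$ & $\lambda>\mu$\\ \hline
cyclic $\bC$ & $1+d^2/N$ & $1+d^2/N$ & $d^2$\\ \hline
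lazy reversible $\bC$ & $1+n_{\bC}/N$ & $1+n_{\bC}/\sqrt N$ & $n_{\bC}$
\end{tabular}
\end{center}
The lazy symmetric walk on a cycle of length $d$ has $n_{\bC}\asymp d^2$. For $\lambda\ne\mu$ it thus leads to the same order as the cyclic rule. For $\lambda=\mu$ and $d\ge\sqrt N$, the cyclic rule is faster by a factor of order $\sqrt N$.

\section{Conclusions}

We have turned the stationary independence theorem of \cite{DMS25}, proved there for Ehrenfest rates with $\lambda=\mu$, into a finite-time estimate valid for all phase-independent rates. From level zero, the two coordinates decouple within a time of order $\Theta$, which does not depend on the switching matrix. The order $t^{-1/2}$ of the error cannot be improved uniformly in that matrix.

For monotone rates, the phase is approximated with a universal error constant by the single $d\times d$ matrix $\bM$. For irreducible $\bC$ with $d\ge2$, this gives the mixing time up to universal factors, and a cutoff criterion when $h+\Theta$ is negligible compared with it. We do not claim Theorem \ref{th:mix} for non-monotone rates, for which our bound \eqref{eq:main2} retains the factor $B$.

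\appendix

\section{Proof of Proposition \ref{pr:NB}}\label{ap:NB}

It is enough to show that $\|\eta_{2t}-\gamma_{\lfloor2t/\Theta\rfloor}\|\lesssim B\eps$, where $\eps=\eps(t)$. We may assume $t\ge9\Theta$ and $B\eps\le1$, since otherwise the bound is trivial. Put
\[
n=\lfloor t/(2m)\rfloor\ge t/(4m),\qquad q=\lfloor t/\Theta\rfloor\ge1/(2\eps^2).
\]

\paragraph{Step 1: shifts of $\eta_t$.}
Let $\zeta=\min\{Z,B\Theta\}^2$. Then $Z^2-\zeta\le Z^3/(B\Theta)$ and $\zeta^2\le B\Theta Z^3$. By \eqref{eq:mom},
\[
\EE\zeta\ge m\Theta/6,\qquad \EE\zeta^2\le B^2m\Theta^3/6.
\]
Since $V_n$ dominates a sum of $n$ independent copies of $\zeta$, Chebyshev's inequality gives
\[
\PP(V_n<nm\Theta/12)\le\frac{24B^2\Theta}{nm}\le96B^2\eps^2 .
\]
Outside this event, $\sqrt{V_n}\ge\sqrt{t\Theta/48}\ge\sqrt{t\Theta}/7$. As $m/\sqrt{t\Theta}=p\eps$, Eq.~\eqref{eq:shb} yields
\begin{equation}\label{eq:esm}
\|\cL(K^\circ(t)+j)-\eta_t\|\le7|j|p\eps+98B^2\eps^2,\qquad j\in\mathbb Z.
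\end{equation}

\paragraph{Step 2: shifts of $\gamma_q$.}
This step holds for every integer $q\ge2$. We have
\begin{equation}\label{eq:char}
|\EE e^{iuG_q}|=\Big(1+\frac{4(1-p)\sin^2(u/2)}{p^2}\Big)^{-q/2}.
\end{equation}
We use $1-p\ge1/3$, the bound $|\sin(u/2)|\ge|u|/\pi$ on $[-\pi,\pi]$, and Bernoulli's inequality. Fourier inversion then gives
\[
\max_k\gamma_q(k)\le\frac1{2\pi}\int_{\mathbb R}\Big(1+\frac{2qu^2}{3\pi^2p^2}\Big)^{-1}du\le\frac{2p}{\sqrt q}.
\]
The law $\gamma_q$ is unimodal, so its distance from its unit translate equals $\max_k\gamma_q(k)$. Hence
\begin{equation}\label{eq:gsm}
\|\cL(G_q+j)-\gamma_q\|\le2|j|p/\sqrt q,\qquad j\in\mathbb Z .
\end{equation}

\paragraph{Step 3: a coupling of $\eta_t$ and $\gamma_q$.}
Let $\tau^*$ equal $\Theta$ with probability $p$ and $0$ otherwise, and let $S_k^*$ be a sum of $k$ independent copies of $\tau^*$. For $k\ge0$,
\[
\PP(K^\circ(t)>k)=\PP(S_k\le t),\qquad \PP(G_{q+1}>k)=\PP(S_k^*\le t).
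\]
Under the quantile coupling we therefore have
\begin{equation}\label{eq:W1}
\EE|K^\circ(t)-G_{q+1}|=\sum_{k\ge1}|\PP(S_k\le t)-\PP(S_k^*\le t)|.
\end{equation}
The variables $\tau$ and $\tau^*$ have the same mean $m$ and the same variance $v\ge m\Theta/3$. Their third moments are at most $Bm\Theta^2$, so their third absolute central moments are at most $\beta:=2Bm\Theta^2$.

We use Nagaev's non-uniform Berry--Esseen inequality \cite{Na}. It states that a sum $S$ of $k$ i.i.d.\ variables with mean $m$, variance $v>0$ and third absolute central moment at most $\beta$ satisfies
\[
\Big|\PP(S\le t)-\Phi\Big(\frac{t-km}{\sqrt{kv}}\Big)\Big|\lesssim\frac{k\beta}{(kv)^{3/2}+|t-km|^3},
\]
where $\Phi$ is the standard normal distribution function. The normal term is the same for $S_k$ and $S_k^*$. With $y=km$, the $k$-th term of \eqref{eq:W1} is thus at most a universal multiple of
\[
\frac{B\Theta^2y}{(y\Theta)^{3/2}+|t-y|^3}.
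\]
We sum over three ranges. The sum of a nonnegative unimodal function over a grid of mesh $m$ is at most its maximum plus $1/m$ times its integral.
\begin{itemize}
\item For $y\le t/2$ there are at most $t/m$ terms, each $\lesssim B\Theta^2/t^2$. Their sum is $\lesssim B\Theta^2/(mt)$.
\item For $t/2<y\le2t$ the terms are $\lesssim B\Theta^2t/((t\Theta)^{3/2}+|t-y|^3)$. Their sum is $\lesssim B(\eps+\Theta/m)$.
\item For $y>2t$ the terms are $\lesssim B\Theta^2/y^2$. Their sum is $\lesssim B\Theta^2(t^{-2}+(mt)^{-1})$.
\end{itemize}
Since $m\le\Theta\le t$, each sum is $\lesssim B\Theta/m=B/p$. Also $\EE(G_{q+1}-G_q)=1/p$. Hence there is a coupling with
\begin{equation}\label{eq:cpl}
\EE|K^\circ(t)-G_q|\lesssim B/p .
\end{equation}

\paragraph{Step 4: conclusion.}
We condition on the coupled pair in \eqref{eq:cpl}, and apply \eqref{eq:esm} or \eqref{eq:gsm} to the other, independent summand. This gives
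\begin{align*}
\|\eta_t*\eta_t-\eta_t*\gamma_q\|&\le7p\eps\,\EE|K^\circ(t)-G_q|+98B^2\eps^2\lesssim B\eps,\\
\|\eta_t*\gamma_q-\gamma_q*\gamma_q\|&\le\frac{2p}{\sqrt q}\,\EE|K^\circ(t)-G_q|\lesssim B\eps .
\end{align*}
Together with \eqref{eq:d3} and $\gamma_q*\gamma_q=\gamma_{2q}$, these bounds show that $\|\eta_{2t}-\gamma_{2q}\|\lesssim B\eps$.

Finally, $\lfloor2t/\Theta\rfloor$ equals $2q$ or $2q+1$. Averaging \eqref{eq:gsm} over one more geometric summand, whose mean is $1/p$, gives $\|\gamma_{2q+1}-\gamma_{2q}\|\le2/\sqrt{2q}\le2\eps$. This completes the proof. \qed

\section{Proof of Proposition \ref{pr:B}}\label{ap:B}

Let $\cN$ have law $\rho$. We reduce the problem to a bound on $\EE h_{\cN}^2$. That bound will follow from the subadditivity of $h_k$ and the submultiplicativity of the tail of $\rho$.

\paragraph{Step 1: reduction.}
By \eqref{eq:R}, we have $\EE R^2=\EE\hat\tau^2/3=B\Theta^2/3$ and $\EE[R^-R^+]=\EE R^2/2$. The Markov property at time $t$ and the Cauchy--Schwarz inequality give
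\[
\tfrac12\EE R^2=\EE_\rho\big[R^-(y_0+h_{\cN(t)})\big]\le(\EE R^2)^{1/2}\,\big(\EE(y_0+h_{\cN})^2\big)^{1/2}.
\]
Therefore
\begin{equation}\label{eq:Bred}
B\le12\,\Theta^{-2}\,\EE(y_0+h_{\cN})^2 .
\end{equation}

\paragraph{Step 2: the mean hitting times.}
Let $\widetilde T_k$ be the passage time from $k$ to $0$ without catastrophes. Then $h_k=\EE\varphi(\widetilde T_k)$, where $\varphi(x)=\int_0^xe^{-\xi s}ds$ is increasing and subadditive.

Put $\lambda_N=0$. Monotonicity gives $\lambda_{k+j}\le\lambda_k$ and $\mu_{k+j}\ge\mu_k$ for $1\le k\le N-j$. By the usual monotone coupling of birth-death chains, the passage time from $i+j\le N$ to $j$ is stochastically smaller than $\widetilde T_i$. Hence $h_{i+j}\le h_i+h_j$. We set $h_k=h_N$ for $k>N$. The extended sequence is still nondecreasing and subadditive.

\paragraph{Step 3: the tail of $\rho$.}
Let $\bar\rho(k)=\PP(\cN\ge k)$ and $x_k=\bar\rho(k+1)/\rho(k)$ for $0\le k\le N$, so that $x_N=0$. The balance of the flows into and out of $\{0,\dots,k\}$ reads
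\[
\lambda_k\rho(k)=\mu_{k+1}\rho(k+1)+\xi\bar\rho(k+1),\qquad 0\le k<N.
\]
Since $\rho(k+1)=\bar\rho(k+1)/(1+x_{k+1})$, this becomes
\[
x_k=\frac{\lambda_k}{\xi+\mu_{k+1}/(1+x_{k+1})}.
\]
The right-hand side increases with $\lambda_k$ and $x_{k+1}$, and decreases with $\mu_{k+1}$. Backward induction, starting from $x_{N-1}\ge x_N$, shows that $x_k$ is nonincreasing. The ratio $\bar\rho(k+1)/\bar\rho(k)=x_k/(1+x_k)$ is then nonincreasing too. Consequently
\[
\bar\rho(i+j)\le\bar\rho(i)\,\bar\rho(j),\qquad i,j\ge0 .
\]

\paragraph{Step 4: conclusion.}
Let $k_*=\min\{k\ge1:\bar\rho(k)\le1/2\}$. We claim that $h_{k_*}\le2\Theta$. If $k_*=1$, then $\rho(0)\ge1/2$, so \eqref{eq:m} and \eqref{eq:Theta} give $h_1\le y_0\le\Theta/2$. If $k_*\ge2$, then $\bar\rho(k_*-1)>1/2$ and $h_{k_*}\le2h_{k_*-1}$. By \eqref{eq:Theta},
\[
\Theta/2\ge\EE h_{\cN}\ge h_{k_*-1}/2\ge h_{k_*}/4,
\]
which proves the claim.

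Put $L=\lfloor\cN/k_*\rfloor$. Step 2 gives $h_{\cN}\le(L+1)h_{k_*}$, and Step 3 gives $\PP(L\ge i)\le2^{-i}$. Hence
\[
\EE h_{\cN}^2\le4\Theta^2\sum_{i\ge0}(2i+1)2^{-i}=24\,\Theta^2 .
\]
Since $y_0\le\Theta/2$, Eq.~\eqref{eq:Bred} and Minkowski's inequality yield $B\le12\big(\frac12+\sqrt{24}\big)^2<350$. \qed

\end{document}
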